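\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Elementary Analysis of the Compressed PCA Subspace Method for Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compressed PCA subspace method detects anomalies from the principal component residual of randomly projected data. Under a spiked covariance model, Ding and Kolaczyk obtained the mean, variance and power of its test statistic, for both known and estimated covariance. Their argument uses limit theorems for sample eigenvalues, eigenvectors and eigenprojections. Here we give a short, self-contained proof of all four of their theorems, with the same error terms, in which no eigenvalue or eigenvector is approximated. The null moments hold whichever subspace of fixed dimension is removed. The power formula holds for any subspace chosen from the compressed covariance, because the anomaly is exchangeable with the other noise directions. The case of estimated covariance then needs no further estimates. The proof also removes two hypotheses: that the spikes exceed the phase transition threshold, and that the sample size be at least the reduced dimension.
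\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to monitor a multivariate system is to describe its ordinary behavior by a few principal components, and to raise an alarm when an observation leaves a large residual. This is the PCA subspace method of Jackson and Mudholkar~\cite{jm}, whose applications range from process control to network traffic~\cite{lakhina}. For data too large or too sensitive to handle directly, Ding and Kolaczyk~\cite{dk} proposed applying it after a Gaussian random projection from dimension $l$ to dimension $p\approx l/c$. Their main result, stated in four parts~\cite[Thms 1--4]{dk}, is that compression moves the null mean of the squared residual by $O_P(1)$, multiplies its variance by about $c+1$, and in effect divides the squared size of an anomaly by $\sqrt{c+1}$; and that all this remains true when the components are estimated from $n\ge p$ observations.

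In this paper we prove the same statements by elementary means. We write the compressed covariance as a weighted sum of independent rank-one matrices $w_iw_i^T$ and make three observations. First, this sum has bounded norm, so removing any $k$ directions changes its trace, and the trace of its square, by a bounded amount. Second, a single chi-square calculation gives the factor $c+1$ under both the null and the alternative. Third, the sum is unchanged when the noise directions $w_i$ are permuted. A subspace chosen from it therefore captures, on average, the same small share of each of them, including the one that carries the anomaly.

The only earlier proof known to us is the one in~\cite{dk}. For the mean, it uses Paul's central limit theorem for spiked eigenvalues~\cite{paul}. For the variance, it adds an enumeration of eighth-order Gaussian moments. For the power, it argues for an asymptotic independence property from Paul's eigenvector theorem. For estimated covariance, it combines several trace inequalities with a fixed-dimension limit theorem for sample eigenprojections, whose use when $p$ grows with $n$ would need further justification. We use none of these ingredients. Later work on PCA with random projections addresses different quantities. Sharan, Gopalan and Wieder~\cite{sgw} approximate the anomaly scores of a given data matrix by perturbation theory, assuming a spectral gap. Yang, Liu, Dobriban and Woodruff~\cite{yldw} use local laws to find the limiting eigenvalues and eigenvector overlaps of sketched spiked data.

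Our individual tools are standard. The norm bound is the usual net argument (see~\cite{vershynin}). Separating one rank-one term from the rest goes back at least to Marchenko and Pastur~\cite{mp}, and the factor $c+1$ reflects the second moment of their law. The symmetry of the noise directions is familiar for Gaussian sample eigenvectors~\cite{paul}, and much stronger delocalization results are proved in~\cite{bkyy}. What we add is the observation that these tools suffice once the principal subspace is replaced by a general one.

Section~\ref{sec:bg} fixes the model and notation. Section~\ref{sec:main} states the four theorems, and Section~\ref{sec:disc} discusses their scope. The complete proofs are in the Appendix.

\section{Background}
\label{sec:bg}

Let $X\sim N(\mu,\Sigma)$ in $\mathbb{R}^l$, where $\Sigma=\sum_{i=1}^l\sigma_iv_iv_i^T$ for an orthonormal basis $v_1,\ldots,v_l$ and $\sigma_1\ge\cdots\ge\sigma_l$. The uncompressed test statistic with $k$ components is
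$$Q=\sum_{i>k}(v_i^TX)^2 .$$
Let $\Phi$ be an $l\times p$ matrix of independent standard normal entries, independent of $X$. We observe $Y=p^{-1/2}\Phi^TX$. The vectors $w_i=p^{-1/2}\Phi^Tv_i$ are independent $N(0,I_p/p)$, and given $\Phi$ the covariance of $Y$ is
\begin{equation}
\Sigma^*=\frac1p\Phi^T\Sigma\Phi=\sum_{i=1}^l\sigma_iw_iw_i^T .
\label{eq:sum}
\end{equation}

Let $\Pi$ be a random orthogonal projector of rank $k$ on $\mathbb{R}^p$, with $(\Phi,\Pi)$ independent of $X$. Define
$$M=I-\Pi \quad\hbox{and}\quad Q_\Pi=\|MY\|^2 .$$
Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The compressed statistic $Q^*$ of~\cite{dk} is the case in which $\Pi$ projects onto the $k$ leading eigenvectors of $\Sigma^*$. Ties between eigenvalues are always broken by a fixed measurable rule. We call $\Pi$ \emph{covariance-based} if it is a measurable function of $\Sigma^*$ and of a random element $\xi$ independent of $(\Phi,X)$. The projector defining $Q^*$ is of this kind.

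We write $E_*$ and $\Var_*$ for moments conditional on $(\Phi,\Pi)$. These are the moments denoted $E_{X|\Phi}$ and $\Var_{X|\Phi}$ in~\cite{dk}. They are computed from the identities
\begin{equation}
E\|W\|^2=\tr C+\|b\|^2,\qquad \Var\|W\|^2=2\tr(C^2)+4b^TCb
\qquad\hbox{for } W\sim N(b,C),
\label{eq:quad}
\end{equation}
which reduce to the scalar case on diagonalizing $C$.

\section{Main Results}
\label{sec:main}

Throughout we assume the spiked covariance model of Johnstone~\cite{johnstone},
$$\sigma_1\ge\cdots\ge\sigma_m>\sigma_{m+1}=\cdots=\sigma_l=1 ,$$
with $m$, the spikes $\sigma_1,\ldots,\sigma_m$, and $k\ge m$ fixed. We let $l,p\to\infty$ with
$$l/p=c+O(p^{-1/2}),\qquad 0<c<\infty .$$
Implied constants may depend on the fixed parameters. This includes the setting of~\cite{dk}, which further requires $k>m$, distinct spikes, $\sigma_m>1+\sqrt c$, and $l/p=c+o(p^{-1/2})$. Our theorems are numbered as they are there.

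\subsection{Mean and Variance Under the Null Hypothesis}

Suppose $\mu=0$. Then $Q$ is chi-square on $l-k$ degrees of freedom, so $E(Q)=l-k$ and $\Var(Q)=2(l-k)$. The compressed moments compare with these as follows.

\begin{theorem}
\label{thm:mean}
If $\mu=0$, then for every choice of $\Pi$,
$$E_*(Q_\Pi)=E(Q)+O_P(1).$$
\end{theorem}

\begin{theorem}
\label{thm:var}
If $\mu=0$, then for every choice of $\Pi$,
$$\frac{\Var_*(Q_\Pi)}{\Var(Q)}=c+1+O_P(p^{-1/2}).$$
\end{theorem}

In particular, both statements hold for $Q^*$.

\subsection{Power for Detecting Anomalies}

The alternative considered in~\cite{dk} is a shift along a residual direction: $\mu=\gamma v_j$ with $j>k$ and $\gamma>0$. Fix a level $\alpha$, and let $z_{1-\alpha}$ be the $1-\alpha$ quantile of a standard normal variable $Z$. The two tests reject when
$$\frac{Q-(l-k)}{\sqrt{2(l-k)}}>z_{1-\alpha}
\quad\hbox{and}\quad
\frac{Q_\Pi-(l-k)}{\sqrt{2(l-k)(c+1)}}>z_{1-\alpha},$$
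respectively. As in~\cite{dk}, \textsc{Power} denotes the probability of rejection when the statistic is replaced by a normal variable with the same (conditional) mean and variance.

\begin{theorem}
\label{thm:power}
Let $\Pi$ be covariance-based. Then $\textsc{Power}_Q(\gamma)=\mathbb{P}(Z\ge z_Q)$ and $\textsc{Power}_{Q_\Pi}(\gamma)=\mathbb{P}(Z\ge z_\Pi)$, where
\begin{equation}
z_Q=\frac{z_{1-\alpha}\sqrt{2(l-k)}-\gamma^2}{\sqrt{2(l-k)+4\gamma^2}}
\label{eq:zQ}
\end{equation}
and, for fixed $\gamma$ or more generally for $\gamma^2=O(p)$,
\begin{equation}
z_\Pi=\frac{z_{1-\alpha}\sqrt{2(l-k)}-\left[\gamma^2/\sqrt{c+1}+O_P(1)\right]}
{\sqrt{2(l-k)+4\gamma^2+O_P(p^{1/2})}} .
\label{eq:zPi}
\end{equation}
For an arbitrary sequence $\gamma=\gamma_p$, the same formula holds with $O_P(p^{1/2})$ replaced by $O_P(p^{1/2}+\gamma^2p^{-1/2})$.
\end{theorem}

The statement in~\cite{dk} does not specify how $\gamma$ may vary with $p$. The range $\gamma^2=O(p)$ covers every case in which (\ref{eq:zPi}) is true, as we show at the end of the Appendix. It includes the scale $\gamma^2\asymp p^{1/2}$ on which the power rises from $\alpha$ to one.

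\subsection{Estimated Covariance}

Suppose that, given $\Phi$, the training vectors $Y_1,\ldots,Y_n$ are independent normal vectors with a common mean and covariance $\Sigma^*$, independent of $X$. Let $\hat\Pi$ project onto the $k$ leading eigenvectors of
$$\hat\Sigma^*=\frac1n\sum_{t=1}^n(Y_t-\bar Y)(Y_t-\bar Y)^T ,$$
and put $\hat Q^*=Q_{\hat\Pi}$. As in the calculations of~\cite{dk}, moments are taken over the new observation, with $\Phi$ and $\hat\Pi$ held fixed.

\begin{theorem}
\label{thm:est}
For any sequence of sample sizes $n$, the conclusions of Theorems~\ref{thm:mean}--\ref{thm:power} hold for $\hat Q^*$.
\end{theorem}

The case $n\ge p$ is~\cite[Thm 4]{dk}.

\section{Discussion}
\label{sec:disc}

Ding and Kolaczyk ask for a counterpart of their fourth theorem when $n\ll p$, and suggest that it would require a structured estimator that recovers the principal subspace accurately. Theorem~\ref{thm:est} shows that, for errors of the stated orders, the ordinary sample covariance is enough. The subspace need not be recovered at all. It need only avoid the anomaly, and symmetry ensures that it does. Some such condition is needed in Theorem~\ref{thm:power}, since a projector whose range contains $w_j$ erases the anomaly.

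This does not mean that estimation is unimportant in practice. Fixed spikes carry a vanishing fraction of the total variance, and our constants grow with $\sigma_1$, $k$ and $c$. We make no claim about spikes that grow with the dimension. For finite-sample behavior we refer to the simulations in~\cite{dk}.

Finally, the convention that $k$ is fixed is needed for Theorem~\ref{thm:mean} itself. The $k$ largest eigenvalues of $\Sigma^*$ sum to at least $k\tr(\Sigma^*)/p$. By (\ref{eq:trace}) below, it follows that $E(Q)-E_*(Q^*)\ge k(c-1+o_P(1))+O_P(1)$, which diverges with $k$ whenever $c>1$.

\section{Appendix}

We abbreviate $S=\Sigma^*$ and $N=l-k$. Computing a trace in an orthonormal basis of the range of $\Pi$ gives
\begin{equation}
|\tr(\Pi H)|\le k\|H\| \qquad\hbox{for every } p\times p \hbox{ matrix } H .
\label{eq:rank}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mean}}

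We first bound $\|S\|$. Let $\mathcal{N}$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb{R}^p$. The open balls of radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal{N}|\le 9^p$. Every unit vector $y$ is within $1/4$ of some $x\in\mathcal{N}$, and then $y^TSy-x^TSx=(y-x)^TS(y+x)\le\|S\|/2$. Hence
$$\|S\|\le 2\max_{x\in\mathcal{N}}x^TSx\le\frac{2\sigma_1}{p}\max_{x\in\mathcal{N}}\|\Phi x\|^2 .$$
Each $\|\Phi x\|^2$ is $\chi^2_l$, so $E\exp(\|\Phi x\|^2/4)=2^{l/2}$. By Jensen's inequality,
\begin{equation}
E\|S\|\le\frac{8\sigma_1}{p}\log\sum_{x\in\mathcal{N}}E\,e^{\|\Phi x\|^2/4}
\le\frac{8\sigma_1}{p}\log\left(9^p2^{l/2}\right)=O(1).
\label{eq:norm}
\end{equation}

By (\ref{eq:sum}), $\tr S=\sum_i\sigma_i\|w_i\|^2$ has mean $\sum_i\sigma_i=l+O(1)$ and variance $(2/p)\sum_i\sigma_i^2=O(1)$. Thus
\begin{equation}
\tr S=l+O_P(1).
\label{eq:trace}
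\end{equation}
Given $(\Phi,\Pi)$, the residual $MY$ is $N(0,MSM)$. So (\ref{eq:quad}) and (\ref{eq:rank})--(\ref{eq:trace}) yield
$$E_*(Q_\Pi)=\tr S-\tr(\Pi S)=N+O_P(1).$$
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:var}}

Separating the $i$th term of (\ref{eq:sum}) from the others gives
\begin{equation}
w_i^TSw_i=\sigma_iR_i^2+R_iT_i,
\qquad R_i=\|w_i\|^2,\qquad
T_i=\sum_{h\ne i}\sigma_h\left(\frac{w_h^Tw_i}{\|w_i\|}\right)^2 .
\label{eq:split}
\end{equation}
The variable $R_i$ has mean $1$ and variance $2/p$. Given $w_i$, the ratios in parentheses are independent $N(0,1/p)$. Hence $T_i$ has mean $p^{-1}\sum_{h\ne i}\sigma_h=c+O(p^{-1/2})$ and variance at most $2\sigma_1^2l/p^2=O(p^{-1})$. Since
$$w_i^TSw_i-(\sigma_i+c)=(R_i-1)\left[\sigma_i(R_i+1)+T_i\right]+(T_i-c),$$
the Cauchy--Schwarz inequality shows that, uniformly in $i$,
\begin{equation}
E\left|w_i^TSw_i-(\sigma_i+c)\right|=O(p^{-1/2}).
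\label{eq:one}
\end{equation}
Summing these bounds with weights $\sigma_i$ and applying Markov's inequality, we obtain
$$\tr(S^2)=\sum_i\sigma_i\,w_i^TSw_i=\sum_i\sigma_i(\sigma_i+c)+O_P(p^{1/2})=(c+1)N+O_P(p^{1/2}).$$
Now (\ref{eq:quad}) gives
$$\tfrac12\Var_*(Q_\Pi)=\tr(MSMS)=\tr(S^2)-2\tr(\Pi S^2)+\tr(\Pi S\Pi S).$$
By (\ref{eq:rank}) and (\ref{eq:norm}), each of the last two traces is at most $k\|S\|^2=O_P(1)$ in absolute value. Dividing by $\frac12\Var(Q)=N$ proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:power}}

By (\ref{eq:quad}), $Q$ has mean $N+\gamma^2$ and variance $2N+4\gamma^2$, which gives (\ref{eq:zQ}). Given $(\Phi,\Pi)$, the residual $MY$ is now $N(\gamma Mw_j,MSM)$. The anomaly therefore adds $\gamma^2B$ to the null mean of $Q_\Pi$ and $4\gamma^2A$ to its null variance, where
$$B=\|Mw_j\|^2\quad\hbox{and}\quad A=(Mw_j)^TS(Mw_j).$$

For any $i>m$ we have $\sigma_i=\sigma_j=1$. Interchanging $w_i$ and $w_j$ thus leaves $S$, and hence $\Pi$, unchanged. It also preserves the joint law of $(w_1,\ldots,w_l,\xi)$. So $E\|\Pi w_i\|^2=E\|\Pi w_j\|^2$, and
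$$(l-m)\,E\|\Pi w_j\|^2=E\sum_{i>m}\|\Pi w_i\|^2\le E\tr(\Pi S)\le k\,E\|S\|=O(1).$$
Therefore $\|\Pi w_j\|=O_P(p^{-1/2})$. Now $B=R_j-\|\Pi w_j\|^2$, while
$$|A-w_j^TSw_j|=|(\Pi w_j)^TS(w_j+Mw_j)|\le2\,\|\Pi w_j\|\,\|S\|\,\|w_j\| .$$
With (\ref{eq:norm}) and (\ref{eq:one}), this gives
$$B=1+O_P(p^{-1/2})\quad\hbox{and}\quad A=c+1+O_P(p^{-1/2}).$$

Neither $A$ nor $B$ depends on $\gamma$. Using Theorems~\ref{thm:mean} and~\ref{thm:var} for the null moments, we find, uniformly in $\gamma$,
\begin{equation}
z_\Pi=\frac{N+z_{1-\alpha}\sqrt{2N(c+1)}-E_*(Q_\Pi)}{\sqrt{\Var_*(Q_\Pi)}}
=\frac{z_{1-\alpha}\sqrt{2N(c+1)}-\gamma^2B+O_P(1)}{\sqrt{2N(c+1)+4\gamma^2A+O_P(p^{1/2})}} .
\label{eq:exact}
\end{equation}
Divide numerator and denominator by $B\sqrt{c+1}$, which is positive with probability tending to one. Since $\sqrt N/B=\sqrt N+O_P(1)$, the numerator becomes that of (\ref{eq:zPi}). The quantity under the square root becomes
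$$(2N+4\gamma^2)\left(1+O_P(p^{-1/2})\right)=2N+4\gamma^2+O_P(p^{1/2}+\gamma^2p^{-1/2}).$$
The last error term is $O_P(p^{1/2})$ when $\gamma^2=O(p)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:est}}

Without changing any joint distribution, we may write each $Y_t$ as the common mean plus $S^{1/2}\xi_t$, where $\xi_1,\ldots,\xi_n$ are independent $N(0,I_p)$ vectors, independent of $(\Phi,X)$. Then
$$\hat\Sigma^*=S^{1/2}\left[\frac1n\sum_{t=1}^n(\xi_t-\bar\xi)(\xi_t-\bar\xi)^T\right]S^{1/2}$$
is a function of $S$ and $\xi=(\xi_1,\ldots,\xi_n)$. Hence $\hat\Pi$ is covariance-based, and Theorems~\ref{thm:mean}--\ref{thm:power} apply. \hfill$\blacksquare$

\subsection{Two Remarks on Theorem~\ref{thm:power}}

Neither remark is used in the proofs above.

\subsubsection{The normal approximation}
The approximation built into the definition of \textsc{Power} is asymptotically exact. For $W\sim N(b,C)$, the $r$th cumulant of $\|W\|^2$ is
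$$\kappa_r=2^{r-1}(r-1)!\left[\tr(C^r)+r\,b^TC^{r-1}b\right]$$
(see~\cite{mathai}). Thus $0\le\kappa_r/\kappa_2^{r/2}\le2^rr!\,(\|C\|^2/\kappa_2)^{(r-2)/2}$ for $r\ge3$. By the method of moments, the standardized distribution function converges uniformly to the normal one whenever $\|C\|^2/\kappa_2\to0$. For $W=MY$ this ratio is $O_P(p^{-1})$, by (\ref{eq:norm}) and Theorem~\ref{thm:var}. So the actual conditional probability of rejection is $\textsc{Power}_{Q_\Pi}(\gamma)+o_P(1)$.

\subsubsection{The range of $\gamma$}
Formula (\ref{eq:zPi}) fails if $\gamma^2/p$ is unbounded. Pass to a subsequence on which $\gamma^2/p\to\infty$, and let $z_0$ be the right side of (\ref{eq:zPi}) without its error terms. Then (\ref{eq:zPi}) would give $z_\Pi/z_0=1+o_P(p^{-1/2})$. On the other hand, factoring $B$ from the numerator of (\ref{eq:exact}) and $\sqrt A$ from its denominator gives $z_\Pi/z_0=B\sqrt{(c+1)/A}+o_P(p^{-1/2})$. Together these would force
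\begin{equation}
A/B^2=c+1+o_P(p^{-1/2}).
\label{eq:false}
\end{equation}
However, $\sum_{i>m}\|\Pi Sw_i\|^2/\|S\|^3\le\tr(\Pi S^3)/\|S\|^3\le k$, so the interchange argument also gives $\|\Pi Sw_j\|=O_P(p^{-1/2})$. Hence
$$A=w_j^TSw_j-2(\Pi w_j)^T\Pi Sw_j+(\Pi w_j)^TS\,\Pi w_j=w_j^TSw_j+O_P(p^{-1}).$$
Since $B=R_j+O_P(p^{-1})$, equation (\ref{eq:split}) yields $A/B^2=1+T_j/R_j+O_P(p^{-1})$. The variables $T_j$ and $R_j$ are independent, and by the central limit theorem $\sqrt p\,(T_j/R_j-ET_j)$ converges in law to $N(0,2c+2c^2)$. This contradicts (\ref{eq:false}).

\end{document}
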